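\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Iterative Design of Event-Triggered Estimators:\\
A Short Convergence Proof by Coin Flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report gives a short proof of a theorem of Molin and Hirche on
event-triggered estimation of a scalar linear system. The theorem concerns the
algorithm that optimizes the event-trigger and the estimator in turn. It states
that the linear predictor is a globally asymptotically stable fixpoint when the
initial state and the noise have symmetric unimodal densities. We generate the
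error between two transmissions by drawing its distances from a reflection level
first, and its signs afterwards by fair coins. Changing the initial sign and
changing the last coin then replace the two inductions of the original proof.
The same construction gives the uniform decrease of the Lyapunov function that
convergence requires. An example shows that unimodality must be understood to
exclude flat pieces of the densities. No smoothness or support condition is needed.
\end{abstract}

\section{INTRODUCTION}

An event-triggered sensor looks at the state before deciding whether to report
it. This can give a smaller error than periodic sampling at the same rate
\cite{astrom}. It also couples the design of the sensor to that of the remote
estimator, because the absence of a message says something about the state.

For scalar linear systems, Lipsa and Martins \cite{lipsa} proved by majorization
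that a symmetric threshold and a linear predictor are jointly optimal. Hajek,
Mitzel and Yang \cite{hajek} had used that technique for paging and registration.
They also studied an alternating optimization of the two policies, which may stop
at a pair that is not jointly optimal. Such optimality results do not tell us
where an alternating algorithm ends up. Molin and Hirche
\cite[Theorem~1]{molin} addressed this question for event-triggered estimation:
under symmetric unimodal distributions, the linear predictor is globally
asymptotically stable. Their proof runs a backward induction, in which the value
function is split into a symmetric part and a remainder, and a forward induction
over normalized conditional densities. The outcome is that a maximum norm does not
increase. Strict decrease is then asserted, and convergence is inferred from it.
We know of no other approach to this theorem. A journal version is
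\cite{molin17}; we have compared our proof only with the text of \cite{molin}.

This report makes two contributions. First, it replaces both inductions, and the
separate proof that zero is a fixpoint, by one elementary description of a random
walk. Each induction becomes a comparison of two paths that differ by one sign.
Second, it completes the passage from monotonicity to convergence. The comparison
leaves an explicit nonnegative remainder, and we bound it from below uniformly
along the iteration.

The rescaling, the Lyapunov function, the idea of reflecting at its value, and
the reflection property of the trigger in Lemma~\ref{lem:first} come from
\cite{molin}. The description of the walk in Lemma~\ref{lem:coins} is the
one-dimensional case of the Edwards--Sokal coupling behind cluster algorithms
\cite{edwards,wolff}; see Cohen-Alloro and Peled \cite[Section~2]{peled}, who use
it to prove a reflection principle. Our proof of Lemma~\ref{lem:first} is a
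reflection coupling in the spirit of \cite{lindvall}, and that of
Lemma~\ref{lem:last} adapts the cluster-flipping proof of Griffiths' first
inequality. What we add is the application of these devices to the algorithm,
together with the uniform estimate. All of them are proved below. The only result
quoted is finite-horizon dynamic programming.

Section~\ref{S:problem} fixes the model. Section~\ref{S:main} describes the
algorithm, proves three lemmas and states the theorem, which is deduced from them
in the appendix. Section~\ref{S:examples} examines the hypotheses by examples.

\medskip\noindent\textbf{Notation.}
We write $\Prob$ for probability, $\E$ for expectation and $\one_A$ for the
indicator of an event $A$. A density is \emph{symmetric unimodal} if it is even
and non-increasing on $[0,\infty)$. A \emph{plateau} is an interval of positive
length on which it is constant and positive.

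\section{PROBLEM FORMULATION}\label{S:problem}

The model is that of \cite{molin}. Let
\[
 x_{k+1}=ax_k+w_k,\qquad a\neq0,
\]
where the $w_k$, $k\ge0$, are i.i.d., have mean zero and are independent of $x_0$.
Both $x_0$ and $w_k$ have a density and a finite variance. Put $\bar x_0=\E[x_0]$
and $w_{-1}=x_0-\bar x_0$.

At each time $k=0,\dots,N-1$ the event-trigger $f$, knowing $x_0,\dots,x_k$, either
sends $x_k$ at a price $\lambda>0$ ($\delta_k=1$) or stays silent ($\delta_k=0$).
Let $\tau_k$ be the last transmission time before $k$, with $\tau_k=-1$ if there
is none. The linear prediction of $x_k$ is $a^{k-\tau_k}x_{\tau_k}$, or
$a^k\bar x_0$ if $\tau_k=-1$. Its error obeys
\[
 e_0=w_{-1},\qquad e_{k+1}=(1-\delta_k)ae_k+w_k .
\]
When nothing arrives, the estimator adds a bias $\alpha_{k,\tau_k}$ to the linear
prediction. It is thus described by a vector
$\alpha=(\alpha_{k,\tau})_{-1\le\tau<k<N}$, and $\alpha=0$ is the linear predictor.
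The cost to be minimized is
\begin{equation}\label{eq:cost}
 J(f,\alpha)=\E\Big[\sum_{k=0}^{N-1}(1-\delta_k)(e_k-\alpha_{k,\tau_k})^2
 +\lambda\delta_k\Big].
\end{equation}

\section{CONVERGENCE OF THE JOINT DESIGN}\label{S:main}

\subsection{Preliminaries}

For fixed $\alpha$, the Bellman recursion for \eqref{eq:cost} is $J_N=0$ and
$J_k(e,\tau)=\min\{F_k(e,\tau),C_k\}$, where
\begin{equation}\label{eq:bellman}
 F_k(e,\tau)=(e-\alpha_{k,\tau})^2+\E[J_{k+1}(ae+w_k,\tau)],\qquad
 C_k=\lambda+\E[J_{k+1}(w_k,k)]
\end{equation}
are the costs of staying silent and of transmitting. With $C_N=0$ we have
$0\le J_k\le C_k\le (N-k)\lambda$.

We call the entries $(\alpha_{k,\tau})_{k>\tau}$ the \emph{block} $\tau$ of
$\alpha$. The recursion shows that $C_k$ depends only on the blocks $\tau\ge k$.
By bounded convergence, the dependence is continuous.

\subsection{Iterative procedure}

\begin{algo}[\cite{molin}]\label{alg}
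Start from any $\alpha^0$ and repeat for $i=0,1,\dots$
\begin{enumerate}
\item Solve \eqref{eq:bellman} for $\alpha^i$. Let $f^i$ be silent where
$F_k(e,\tau)<C_k$ and transmit where $F_k(e,\tau)>C_k$. Ties are broken by any
measurable function of $(k,e,\tau)$.
\item For each $\tau$, run $f^i$ from $e_{\tau+1}=w_\tau$, $\tau_{\tau+1}=\tau$,
and set
$\alpha^{i+1}_{k,\tau}=\E[e_k\mid\delta_{\tau+1}=\dots=\delta_k=0]$.
\end{enumerate}
\end{algo}

The conditioning event may have probability zero, a case left open in
\cite{molin}. We then set the entry to $0$; see Section~\ref{S:examples}.

Within one block, a step of the algorithm is a stopping problem for a random walk.
Fix $\alpha=\alpha^i$ and $\tau$, and for $\tau<k<N$ let
\[
 y_\tau=0,\qquad y_k=y_{k-1}+a^{-k}w_{k-1},\qquad
 \beta_k=a^{-k}\alpha^i_{k,\tau},\qquad \beta_k^+=a^{-k}\alpha^{i+1}_{k,\tau}.
\]
Then $e_k=a^ky_k$ up to the next transmission. Choose any level
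$b>\max_k|\beta_k|$ and measure positions from it:
\[
 u_k=b-y_k,\qquad c_k=b-\beta_k>0 .
\]
The walk $u$ starts at $u_\tau=b>0$. Denote the density of $u_k-u_{k-1}$ by
$\phi_k$. Let $S_k$ be the set of values of $u_k$ at which $f^i$ is silent, and
let $A_k=\{u_j\in S_j\text{ for }\tau<j\le k\}$. If $\Prob(A_k)>0$, the update
reads
\begin{equation}\label{eq:update}
 b-\beta_k^+=\E[u_k\mid A_k].
\end{equation}
The cost of silence, $\hat F_k(x)=F_k(a^k(b-x),\tau)$, is
\begin{equation}\label{eq:stop}
 \hat F_k(x)=\min_{k<T\le N}
 \E\Big[\sum_{l=k}^{T-1}a^{2l}(u_l-c_l)^2+C_T\Bigm|u_k=x\Big].
\end{equation}
Here $T$ ranges over the stopping times of any filtration with respect to which
$u$ is a Markov chain. This is the backward induction theorem: over a finite
horizon, the Bellman recursion gives the least expected cost among all such
stopping times \cite[Section~1]{peskir}.

\subsection{Symmetric unimodal distributions}

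From now on $e_0$ and $w_k$ have symmetric unimodal densities, so every $\phi_k$
is symmetric unimodal as well.

\begin{lemma}\label{lem:coins}
The walk $u$, started at $x\ne0$, can be generated as follows. Draw the magnitudes
$|u_j|$ and a set of \emph{toss times}, with a law that depends only on $|x|$.
At a toss time, give $u_j$ its sign by an independent fair coin. At any other
time, give $u_j$ the sign of $u_{j-1}$.
\end{lemma}

\begin{proof}
At step $j$, move from magnitude $r$ to magnitude $r'>0$ with a toss, with density
$2\phi_j(r+r')$, or without a toss, with density
\[
 q_j(r,r')=\phi_j(r-r')-\phi_j(r+r')\ge0 .
\]
The signed process then goes from $\pm r$ to $\mp r'$ with density $\phi_j(r+r')$,
and to $\pm r'$ with density $\phi_j(r+r')+q_j(r,r')=\phi_j(r-r')$. These are the
transition densities of $u$.
\end{proof}

Changing the initial sign shows that the trigger prefers silence on the positive
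side.

\begin{lemma}\label{lem:first}
For $x>0$ we have $\hat F_k(-x)-\hat F_k(x)\ge4a^{2k}c_kx$. In particular,
$-x\in S_k$ implies $x\in S_k$.
\end{lemma}

\begin{proof}
Run walks from $u_k=x$ and $u_k=-x$ with the same magnitudes, toss times and coins.
Before the first toss they are at $|u_l|$ and $-|u_l|$, and from then on they
agree. Since $(-r-c_l)^2-(r-c_l)^2=4c_lr$ and $c_l>0$, under every stopping time
the second walk pays at least $4a^{2k}c_kx$ more in \eqref{eq:stop} than the first.
This gives the inequality. If $-x\in S_k$, then
$\hat F_k(x)<\hat F_k(-x)\le C_k$, so $x\in S_k$.
\end{proof}

Changing the last coin shows that the estimator stays on the positive side. Let
$B_k$ be the event that none of $\tau+1,\dots,k$ is a toss time.

\begin{lemma}\label{lem:last}
$\E[u_k\one_{A_k}]\ge\E[u_k\one_{A_k\cap B_k}]\ge0$.
\end{lemma}

\begin{proof}
On $B_k$, the walk has kept the sign of $b$, so $u_k>0$. Off $B_k$, condition on
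everything drawn up to time $k$ except the last coin. That coin is the common sign
of the final stretch of the path. By Lemma~\ref{lem:first}, if $A_k$ occurs when
the stretch is negative, it also occurs when the stretch is positive. So the
conditional mean of $u_k\one_{A_k}$ is $0$ or $|u_k|/2$.
\end{proof}

\begin{theorem}\label{thm}
Suppose that $e_0$ and $w_k$ have symmetric unimodal densities, and let
$\|\alpha\|=\max_{k,\tau}|a^{-k}\alpha_{k,\tau}|$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} satisfies $\|\alpha^{i+1}\|\le\|\alpha^i\|$. Hence
$\alpha=0$ is a Lyapunov stable fixpoint.
\item[(ii)] If the densities have no plateau, then $\alpha^i\to0$ for every
$\alpha^0$. Hence $\alpha=0$ is globally asymptotically stable.
\end{enumerate}
\end{theorem}

Part (i) follows at once from \eqref{eq:update} and Lemma~\ref{lem:last}. Part
(ii) follows by estimating the middle term of that lemma. Both deductions are
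written out in the appendix.

Part (ii) is Theorem~1 of \cite{molin}, whose abstract describes the densities as
radially decreasing. The next section shows that no plateau can be allowed.

The optimality conclusion of \cite{molin} follows as it does there. The function
$\min_fJ(f,\alpha)=\E[J_0(e_0,-1)]$ is continuous in $\alpha$ and does not increase
along the iteration. Under (ii), its value at $0$ is therefore at most its value at
any $\alpha^0$.

\section{ILLUSTRATIVE EXAMPLES}\label{S:examples}

The first example concerns plateaus. For $N=1$ the algorithm is
\[
 \alpha^{i+1}=\E\big[e_0\bigm||e_0-\alpha^i|\le\sqrt\lambda\,\big].
\]
If $e_0$ is uniform on $[-1,1]$ and $\lambda=1/4$, every
$\alpha\in[-1/2,1/2]$ is a fixpoint. In the same way, any plateau of the density of
$e_0$ gives nonzero fixpoints when $\lambda$ is small. For $N\ge2$, the entry
$\alpha_{N-1,N-2}$ follows the same recursion with $w_{N-2}$ in place of $e_0$.
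Among symmetric unimodal densities, those of Theorem~\ref{thm}(ii) are thus
exactly the ones for which convergence holds for all $N$ and $\lambda$.

The second example shows that a silent set can be empty even for Gaussian noise.
Let $N=3$, $a=1$ and $\lambda=4$, and let $e_0$ and $w_k$ be standard normal. Take
$\alpha_{1,-1}=\alpha_{2,1}=L$ and all other entries zero. Staying silent at times
$1$ and $2$ gives $C_0\le4+1+2=7$. As $L\to\infty$, both $C_1$ and
$\inf_eF_0(e,-1)$ tend to $8$. For large $L$, the trigger therefore always
transmits at time $0$.

Some convention for null events is consequently unavoidable. For everywhere
positive densities, one may also leave such an entry unchanged. The proof still
applies, because Step~3 of the appendix shows that the relevant events eventually
have positive probability. For densities of bounded support, that choice would make
every sufficiently large $\alpha$ a fixpoint when $N=1$. This is why we reset the
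entry to $0$.

\section{CONCLUSIONS}

Seen from a level beyond all the rescaled biases, the error between transmissions
is a walk whose sign is occasionally redrawn by a fair coin. A positive sign is
never more costly, so paths with a toss cannot push the new estimate past that
level. Paths without a toss pull it back. The first fact gives the stability of the
linear predictor, and the second gives its global attractivity for all symmetric
unimodal densities without plateaus.

\appendix
\section{Proof of Theorem \ref{thm}}

\begin{proof}
\textbf{Step 1: Stability.}
Fix a block $\tau$ and let $m_i=\max_k|a^{-k}\alpha^i_{k,\tau}|$. For every
$b>m_i$, \eqref{eq:update} and Lemma~\ref{lem:last} give $\beta_k^+\le b$; this is
trivial if $\Prob(A_k)=0$. Replacing $(y,\beta)$ by $(-y,-\beta)$ changes neither
the law of the walk nor the costs, and gives $-\beta_k^+\le b$. Letting
$b\downarrow m_i$ yields $m_{i+1}\le m_i$, which proves (i).

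\medskip\noindent\textbf{Step 2: The silent sets do not shrink away.}
For (ii), suppose that some block does not tend to $0$, and let $\tau$ be the
largest such block. Then $m_i\downarrow m>0$. For $k>\tau$, the number $C_k$
depends only on blocks that tend to $0$. It therefore converges to its value
$\bar C_k$ at $\alpha=0$.

We have $\bar C_k>\bar C_{k+1}$. For $k=N-1$ this says $\lambda>0$. In general,
$\bar C_k-\lambda$ is the optimal cost of $N-1-k$ stages with zero bias and fresh
noise. This cost grows strictly with the number of stages, because deleting the last
stage of an optimal trigger saves at least $\E[\min\{e_{N-1}^2,\lambda\}]>0$.

Now take $b\in(m_i,m_0+1)$, so that $0<c_k<2(m_0+1)$. By \eqref{eq:bellman},
\[
 a^{2k}(x-c_k)^2\le\hat F_k(x)\le a^{2k}(x-c_k)^2+C_{k+1}.
\]
Since $C_k\le N\lambda$ and $C_k-C_{k+1}$ has a positive limit, there are constants
$\rho>0$ and $M\ge m_0+1$ such that, for all large $i$,
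\begin{equation}\label{eq:sets}
 [c_k-\rho,\,c_k+\rho]\subset S_k\subset[-M,M],\qquad \tau<k<N .
\end{equation}
Here and below, constants do not depend on $i$ or $b$.

\medskip\noindent\textbf{Step 3: Uniform decrease.}
Fix a constant $0<\eps\le\min\{m,\rho/2\}$. For $r,r'\in[\eps,M]$, let $n\ge1$ be
the integer with $(n-1)\eps\le|r-r'|<n\eps$. Then $r+r'\ge(n+1)\eps$, so
\[
 \phi_j(r+r')\le\phi_j((n+1)\eps)\le(1-\theta)\phi_j(n\eps)
 \le(1-\theta)\phi_j(r-r').
\]
A constant $\theta\in(0,1)$ satisfying the middle inequality exists because there
is no plateau and only finitely many pairs $(j,n)$ occur. Thus
$q_j(r,r')\ge\theta\phi_j(r-r')$ on $[\eps,M]^2$.

Let $A_k^\eps=A_k\cap\{u_j\ge\eps\text{ for }\tau<j\le k\}$. Paths without a toss
have density $\prod_jq_j(u_{j-1},u_j)$, and $u_\tau=b\in[\eps,M]$. Hence
$\Prob(A_k^\eps\cap B_k)\ge\theta^N\Prob(A_k^\eps)$. When $\Prob(A_k)>0$,
\eqref{eq:update} and Lemma~\ref{lem:last} now give
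\begin{equation}\label{eq:gain}
 b-\beta_k^+\ \ge\ \eps\,\theta^N\,\frac{\Prob(A_k^\eps)}{\Prob(A_k)} .
\end{equation}
It suffices to bound the right side below by a constant $\eta>0$. Indeed, the same
bound then holds for $b+\beta_k^+$, as in Step~1. Letting $b\downarrow m_i$ gives
$m_{i+1}\le\max\{0,m_i-\eta\}$ for all large $i$, which contradicts $m>0$.

By \eqref{eq:sets}, $S_j\cap[\eps,M]$ contains $[c_j+\eps,c_j+2\eps]$. Therefore
$\Prob(A_k^\eps)\ge\prod_{j=\tau+1}^k\eps\,\phi_j(M)$. This proves (ii) for
everywhere positive densities, and so for all densities that decrease strictly on
$[0,\infty)$.

\medskip\noindent\textbf{Step 4: Densities of bounded support.}
If $\phi_j(M)$ may vanish, we bound the ratio in \eqref{eq:gain} by folding paths
with the map $\psi(x)=\eps+\big||x|-\eps\big|$. Put $K=\sum_{l=0}^{N-1}a^{2l}$, and
choose $\eps$ in Step~3 so small that $2K\eps\le\rho a^{2j}$ for $0\le j<N$.

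We claim that $\psi(S_j)\subset S_j$. By Lemma~\ref{lem:first}, it is enough to show
that $x\in S_j\cap[0,\eps)$ implies $2\eps-x\in S_j$. If $c_j\le\rho$, this follows
from \eqref{eq:sets}. Let $c_j>\rho$. For each stopping time of the increments, the
expectation in \eqref{eq:stop} is a quadratic in $x$ with leading coefficient at
most $K$. Hence
\[
 g(x)=\hat F_j(x)-Kx^2+2a^{2j}c_jx
\]
is a minimum of concave functions, and so is concave. Lemma~\ref{lem:first} gives
$g(-x)\ge g(x)$ for $x>0$, so $g$ is non-increasing on $[0,\infty)$. It follows
that $\hat F_j$ decreases strictly on $[0,a^{2j}c_j/K]\supset[0,2\eps]$, which
proves the claim.

The map $\psi$ fixes $b$ and does not increase distances. Applying it to each
coordinate of a path therefore does not lower the density
$\prod_j\phi_j(u_j-u_{j-1})$. By the claim, it sends the paths of $A_k$ to paths
of $A_k^\eps$. It is also an isometry on each of the four intervals cut out by
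$-\eps$, $0$ and $\eps$. Changing variables on each product of these intervals gives
$\Prob(A_k)\le4^N\Prob(A_k^\eps)$. Thus $\eta=\eps(\theta/4)^N$ serves in
\eqref{eq:gain}, and (ii) holds in this case too.
\end{proof}

\end{document}
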